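# Reading Both Endpoints Makes a Fragment of HS EXPSPACE-Complete under Homogeneity: A Dichotomy over the Standard Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the homogeneity assumption, a proposition letter is true on an interval exactly when it is true at each of its points. Over finite linear orders, satisfiability is then PSPACE-complete for the logic $\mathsf{BD}_{hom}$ of prefixes and infixes. Bozzelli, Montanari, Peron, and Sala showed that it becomes EXPSPACE-complete once the relation *Meets* is added. We locate this jump among all 4096 fragments of Halpern and Shoham's logic $\mathsf{HS}_{hom}$. Satisfiability is EXPSPACE-complete for every fragment that has one of the modalities $B,\bar A,\bar O$, which read the left endpoint of an interval, and one of $E,A,O$, which read the right endpoint. For every other fragment it is in PSPACE. The dichotomy holds over finite orders, over $\mathbb N$, $\mathbb Z$, $\mathbb Q$, and $\mathbb R$, and over the classes of well-orders, discrete orders, dense orders, and all linear orders.

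## 1 Introduction

Interval temporal logics evaluate formulas on stretches of time rather than on instants. The best known is Halpern and Shoham's logic $\mathsf{HS}$, which has a modality for each of the twelve non-trivial Allen relations. Its satisfiability problem is undecidable over all the usual classes of linear orders [10]. Two ways of regaining decidability are relevant here.

- **Fewer relations.** Each set of Allen relations defines a fragment of $\mathsf{HS}$. For example, $\mathsf{BD}$ speaks of prefixes and infixes, and $\mathsf{BE}$ of prefixes and suffixes.
- **Fewer models.** In a *homogeneous* model, the labelling of points determines that of intervals. The resulting logic $\mathsf{HS}_{hom}$ is decidable over finite orders, by a non-elementary procedure [12].

The complexity of the fragments of $\mathsf{HS}_{hom}$ has been studied one fragment at a time, mostly over finite orders. There, $\mathsf D_{hom}$ is PSPACE-complete [2], and so are $\mathsf{BD}_{hom}$ and $\mathsf{DE}_{hom}$ [4]. Bozzelli, Montanari, Peron, and Sala [3, 5] proved that $\mathsf{ABD}_{hom}$ is EXPSPACE-complete, and that hardness already holds for $\mathsf{AB}_{hom}$. The logic $\mathsf{BE}_{hom}$ is EXPSPACE-hard [1], and Della Monica, Montanari, Puppis, and Sala [8] gave the matching upper bound. Over $\mathbb N$, Bozzelli and Peron [6] proved EXPSPACE-completeness for a parametric extension of $\mathsf{AB\bar B}_{hom}$. The orders $\mathbb Q$ and $\mathbb R$ are proposed as future work in [3].

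In this paper we determine exactly which fragments are EXPSPACE-complete, and we show that the answer is the same over nine standard classes of orders, including $\mathbb Q$ and $\mathbb R$. Call a fragment *two-sided* if it contains one of $B,\bar A,\bar O$ and one of $E,A,O$, and *one-sided* otherwise. We prove three results.

1. Every two-sided fragment is EXPSPACE-hard over every class of linear orders whose sizes have no finite bound. This covers, for instance, $\mathsf{A\bar A}_{hom}$, $\mathsf{BO}_{hom}$, and $\mathsf{O\bar O}_{hom}$.
2. Every one-sided fragment is in PSPACE over the standard classes. Thus seven more modalities can be added to $\mathsf{BD}_{hom}$, all at once, without leaving PSPACE.
3. Every fragment, including $\mathsf{HS}_{hom}$ itself, is in EXPSPACE over the standard classes.

Both upper bounds come from translations into point-based temporal logic that preserve satisfiability over each individual linear order. We then apply a theorem of Rabinovich [13].

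The plan of bounding the number of witnesses that cross a point, and then naming them by fresh letters, comes from [8], where it is carried out for $\mathsf{BE}_{hom}$ over finite orders. We use different counting arguments, which handle the inverse modalities and give a polynomial bound in the one-sided case. We also need a different naming technique, since in a dense order a shortest witness need not exist. The lower bound uses binary addresses as in [1, 3], and cyclic marks on consecutive configurations as in the work of Krebs, Lodaya, Pandya, and Straubing [11].

Section 2 defines the logic and states the main theorem. Section 3 proves the lower bound. Section 4 establishes two combinatorial properties of homogeneous compass structures, and Section 5 turns them into decision procedures. Section 6 concludes.

## 2 The logic $\mathsf{HS}_{hom}$ and its fragments

Let $\mathbb U=(U,<)$ be a non-empty linear order. An *interval* is a set $[x,y]=\{z:x\le z\le y\}$ with $x\le y$. The table says when relation $X$ leads from $[x,y]$ to $[u,v]$.

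| $X$ | condition | $X$ | condition |
|---|---|---|---|
| $A$ | $u=y$ | $\bar A$ | $v=x$ |
| $B$ | $u=x,\ v<y$ | $\bar B$ | $u=x,\ y<v$ |
| $E$ | $x<u,\ v=y$ | $\bar E$ | $u<x,\ v=y$ |
| $D$ | $x<u,\ v<y$ | $\bar D$ | $u<x,\ y<v$ |
| $L$ | $y<u$ | $\bar L$ | $v<x$ |
| $O$ | $x<u<y<v$ | $\bar O$ | $u<x<v<y$ |

Formulas are given by $\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle X\rangle\varphi$, where $p$ is a proposition letter. We use the usual Boolean abbreviations and $[X]\varphi=\neg\langle X\rangle\neg\varphi$. The size $|\varphi|$ is the number of distinct subformulas of $\varphi$. A *fragment* is given by a subset of the twelve modalities.

A *homogeneous model* is a pair $(\mathbb U,V)$, where $V$ maps each letter to a subset of $U$. We set $[x,y]\models p$ iff $[x,y]\subseteq V(p)$, and $[x,y]\models\langle X\rangle\varphi$ iff $X$ leads from $[x,y]$ to an interval satisfying $\varphi$. All models in this paper are homogeneous. A formula is *satisfiable over* $\mathbb U$ if it holds on some interval of some model $(\mathbb U,V)$. It is satisfiable over a class of orders if it is satisfiable over some member.

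Reversing the order exchanges $A$ with $\bar A$, $B$ with $E$, $\bar B$ with $\bar E$, $L$ with $\bar L$, and $O$ with $\bar O$. We call this operation *mirroring*. Let $\pi=[B]\bot$, which holds exactly on one-point intervals. The following equivalences are standard [10, 15]:

$$
\begin{aligned}
\langle\bar A\rangle\psi&\equiv\theta\vee\langle B\rangle\theta,\quad\text{where }\theta=\pi\wedge(\psi\vee\langle\bar E\rangle\psi),\\
\langle\bar L\rangle\psi&\equiv\langle\bar E\rangle\langle\bar A\rangle\psi,\qquad
\langle\bar O\rangle\psi\equiv\langle B\rangle(\neg\pi\wedge\langle\bar E\rangle\psi),\qquad
\langle\bar D\rangle\psi\equiv\langle\bar B\rangle\langle\bar E\rangle\psi .
\end{aligned}\tag{1}
$$

By (1), a formula without $E,A,O$ can be rewritten over $B,\bar B,\bar E,D,L$. By (1), its mirror image, and $\langle D\rangle\psi\equiv\langle B\rangle\langle E\rangle\psi$, every formula can be rewritten over $B,\bar B,E,\bar E$. In both cases the size grows by a constant factor.

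**Definition 1.** The *left modalities* are $B,\bar A,\bar O$, and the *right modalities* are $E,A,O$. A fragment is *two-sided* if it contains a left and a right modality, and *one-sided* otherwise.

There are $7\cdot7\cdot2^6=3136$ two-sided fragments and $960$ one-sided ones. The *standard classes* are the classes of all linear orders, of dense orders, of discrete orders, of well-orders, and of finite orders, together with $\{\mathbb N\}$, $\{\mathbb Z\}$, $\{\mathbb Q\}$, and $\{\mathbb R\}$. Here *discrete* means that every non-last point has an immediate successor and every non-first point an immediate predecessor.

**Theorem 1.** *Over each standard class, satisfiability under homogeneity is EXPSPACE-complete for every two-sided fragment of $\mathsf{HS}$, and it is in PSPACE for every one-sided fragment.*

Since PSPACE $\ne$ EXPSPACE, a fragment is EXPSPACE-complete if and only if it is two-sided. In [3], formulas are evaluated on the maximal interval of a finite order. Our upper bounds cover that convention too, because the conjunct $[\bar B]\bot\wedge[\bar E]\bot$ enforces it and uses no left or right modality.

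## 3 EXPSPACE-hardness for two-sided fragments

**Theorem 2.** *Let $\mathcal C$ be a class of linear orders that contains, for every $k$, an order with at least $k$ points. Satisfiability over $\mathcal C$ is EXPSPACE-hard, under polynomial-time reductions, for every two-sided fragment.*

It suffices to consider one left modality $X$ and one right modality $Y$. The hypothesis on $\mathcal C$ is preserved by mirroring, so we may assume that $(X,Y)$ is one of

$$(B,E),\quad(B,A),\quad(\bar A,A),\quad(B,O),\quad(\bar A,O),\quad(\bar O,O).$$

We first explain how these modalities read endpoints. If $Y\ne O$, say that a point $v$ *shows* $p$ if $v\in V(p)$, and that $[u,v]$ is *long* if $u<v$. If $Y=O$, say that $v$ *shows* $p$ if $[a,b]\subseteq V(p)$ for some $a<v<b$, and that $[u,v]$ is *long* if some point lies strictly between $u$ and $v$.

**Lemma 1.** *In every model the following hold.*

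1. *If $[u,v]\models\langle X\rangle p$, then $u\in V(p)$. If $[u,v]\models\langle Y\rangle p$, then $v\in V(p)$.*
2. *If $[u,v]$ is long and $u$ shows $p$, then $[u,v]\models\langle X\rangle p$.*
3. *If $[u,v]$ is long or satisfies some formula $\langle Y\rangle q$, then $[u,v]\models\langle Y\rangle p$ iff $v$ shows $p$.*

*Proof.* (1) Every interval reached by $X$ contains $u$, and every interval reached by $Y$ contains $v$.

(2) For $X\in\{B,\bar A\}$, the witness is $[u,u]$. If $X=\bar O$, then $Y=O$. Take $a<u<b$ with $[a,b]\subseteq V(p)$, and take $z$ with $u<z<v$. The witness is $[a,\min(b,z)]$.

(3) For $Y=A$, the equivalence holds on every interval. For $Y\in\{E,O\}$, an interval satisfying $\langle Y\rangle q$ is long. The "only if" direction is immediate, and the "if" direction mirrors the proof of (2). ∎

**Computations.** Fix a language in EXPSPACE and a deterministic one-tape machine deciding it. On input $w$, the machine uses at most $N-2$ cells, where $N=2^k\ge4$ and $k$ is polynomial in $|w|$. Write each configuration as a word of length $N$ that begins and ends with $\#$, attaching the state to the scanned symbol. A halting configuration is its own successor.

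Let $z_0z_1\cdots$ be the concatenation of the successive configurations, and put $z_{-1}=\#$. There is a fixed function $\delta$ with

$$z_{i+N}=\delta(z_{i-1},z_i,z_{i+1})\qquad(i\ge0).$$

Call a symbol *accepting* or *rejecting* if it carries the corresponding state. Then $w$ is accepted iff some $z_i$ is accepting, iff no $z_i$ is rejecting.

A *record* has seven fields: a colour $col$ and a phase $ph$, both in $\mathbb Z_3$, an address below $N$, a Boolean flag, and three symbols $\mathit{left},\mathit{mid},\mathit{right}$. Each field is stored in its own group of bits. The intended $i$-th record is

$$d_i=\big(i\bmod3,\ \lfloor i/N\rfloor\bmod3,\ i\bmod N,\ [i<N],\ z_{i-1},\ z_i,\ z_{i+1}\big).$$

The following conditions on bit vectors $\alpha,\beta$ have Boolean formulas of polynomial size.

- $\mathit{Next}(\alpha,\beta)$ says that $\alpha$ and $\beta$ are records and that:
  - $col(\beta)=col(\alpha)+1$;
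  - the pair (phase, address), read as a counter modulo $3N$, increases by one;
  - $\beta$ is flagged iff $\alpha$ is flagged and the address of $\beta$ is not $0$;
  - $\mathit{left}(\beta)=\mathit{mid}(\alpha)$ and $\mathit{mid}(\beta)=\mathit{right}(\alpha)$;
  - if $\beta$ is flagged, then $\mathit{mid}(\beta)$ is the symbol of the initial configuration at the address of $\beta$;
  - $\mathit{mid}(\beta)$ is not rejecting.
- $\mathit{Down}(\alpha,\beta)$ says that, if the two addresses are equal, then $\mathit{mid}(\beta)=\delta(\mathit{left}(\alpha),\mathit{mid}(\alpha),\mathit{right}(\alpha))$.
- $\mathit{Go}_c(\alpha)$ says that $col(\alpha)=c$ and $\mathit{mid}(\alpha)$ is not accepting.

**The formula.** For each bit position $t$ we use two letters $b_t^0,b_t^1$. A point is a *cell* if, for each $t$, it shows exactly one of them. A cell thus *stores* a bit vector. Put

$$\mathit{cell}=\bigwedge_t\big(\langle Y\rangle b_t^0\leftrightarrow\neg\langle Y\rangle b_t^1\big).$$

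For a Boolean formula $\theta(\alpha,\beta)$, let $\ulcorner\theta\urcorner$ be its negation normal form with each literal "$\alpha_t=e$" replaced by $\langle X\rangle b_t^e$ and each literal "$\beta_t=e$" by $\langle Y\rangle b_t^e$. These replacements occur only positively. Lemma 1 therefore gives two facts.

- **(R1)** If $[u,v]\models\mathit{cell}$, then $v$ is a cell, and $\ulcorner\theta(\beta)\urcorner$ holds on $[u,v]$ iff the vector stored at $v$ satisfies $\theta$. Every long interval ending in a cell satisfies $\mathit{cell}$.
- **(R2)** If $[u,v]$ is long and the endpoints mentioned by $\theta$ are cells whose vectors satisfy $\theta$, then $[u,v]\models\ulcorner\theta\urcorner$.

We use six more letters $\ell_c,g_h$, for $c,h\in\mathbb Z_3$. The letters $\ell_c$ connect consecutive cells, and the letters $g_h$ cover two consecutive configurations. Let $[G]$ stand for $[B][E]$ if $Y=E$, and for $[Y][Y]$ otherwise. Let $\langle G\rangle$ be its dual. Put

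$$\mathit{adj}=\bigvee_c\big(\ell_c\wedge\ulcorner col(\alpha)=c\wedge col(\beta)=c+1\urcorner\big),\qquad
\mathit{goal}_c=\ell_c\wedge\mathit{cell}\wedge\ulcorner col(\beta)=c+1\urcorner .$$

The formula $\varphi_w$ is the conjunction of

$$
\begin{aligned}
\psi_{start}&=\langle G\rangle\big(\mathit{cell}\wedge\ulcorner\beta=d_0\urcorner\big),\\
\psi_{next}&=[G]\big(\mathit{adj}\to\neg\ulcorner\neg\mathit{Next}\urcorner\big),\\
\psi_{cover}&=\bigwedge_h[G]\big(\mathit{adj}\wedge\ulcorner ph(\alpha),ph(\beta)\in\{h,h+1\}\urcorner\to g_h\big),\\
\psi_{down}&=\bigwedge_h[G]\big(g_h\wedge\ulcorner ph(\alpha)=h\wedge ph(\beta)=h+1\urcorner\to\neg\ulcorner\neg\mathit{Down}\urcorner\big),\\
\psi_{step}&=\begin{cases}
\bigwedge_c[E]\big(\ulcorner\mathit{Go}_c(\alpha)\urcorner\to\langle B\rangle\mathit{goal}_c\big)&\text{if }Y=E,\\
\bigwedge_c[G]\big(\mathit{cell}\wedge\ulcorner\mathit{Go}_c(\beta)\urcorner\to\langle Y\rangle(\ell_c\wedge\langle Y\rangle\mathit{goal}_c)\big)&\text{otherwise.}
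\end{cases}
\end{aligned}
$$

It uses only $X$ and $Y$, and it is computable in polynomial time. Theorem 2 follows from the next two lemmas.

**Lemma 2.** *If $\varphi_w$ is satisfiable over some linear order, then $w$ is accepted.*

*Proof.* Let $[x,y]\models\varphi_w$. Put $Z=\{z:x<z<y\}$ if $Y=E$, and $Z=\{z:z\ge y\}$ otherwise. Every interval reached by $[G]$ ends in $Z$, and $[G]$ reaches every long interval $[u,v]\subseteq Z$. The second claim is immediate for $Y\ne O$. For $Y=O$, the formula $\psi_{start}$ provides a point $x'$ with $x<x'<y$, and we reach $[u,v]$ through $[x',z]$, where $u<z<v$.

We construct cells $u_0<u_1<\cdots$ in $Z$, storing vectors $e_0,e_1,\dots$, such that $e_i$ has colour $i\bmod 3$ and each $[u_i,u_{i+1}]$ is long and satisfies $\mathit{adj}$. The formula $\psi_{start}$ gives $u_0$ with $e_0=d_0$. We stop at $u_i$ if $\mathit{mid}(e_i)$ is accepting. Otherwise we apply $\psi_{step}$ with $c=i\bmod3$:

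- if $Y=E$, on the interval $[u_i,y]$;
- if $Y\ne E$, on the witness of $\psi_{start}$ when $i=0$, and on $[u_{i-1},u_i]$ when $i>0$.

By (R1) and (R2), we get a cell $u_{i+1}\ge u_i$ in $Z$, of colour $c+1$, with $[u_i,u_{i+1}]\subseteq V(\ell_c)$. The colours differ, so $u_i<u_{i+1}$. If $Y=O$, the first of the two $O$-steps ends strictly between these points. Hence $[u_i,u_{i+1}]$ is long, and it satisfies $\mathit{adj}$ by (R2).

By $\psi_{next}$ and (R2), $\mathit{Next}(e_i,e_{i+1})$ holds for all consecutive cells. So $e_i$ has the colour, phase, address, and flag of $d_i$. Suppose that $u_{i+N}$ exists, and let $h=ph(e_i)$. All of $e_i,\dots,e_{i+N}$ have phase $h$ or $h+1$, so $\psi_{cover}$ makes $g_h$ true on $[u_i,u_{i+N}]$. Then $\psi_{down}$ gives $\mathit{Down}(e_i,e_{i+N})$.

It follows by induction that $\mathit{mid}(e_i)=z_i$. For $i<N$, use $e_0=d_0$ and the flag. For $i\ge N$, the induction hypothesis, $\mathit{Next}$, and $e_0=d_0$ show that the three symbols of $e_{i-N}$ are $z_{i-N-1},z_{i-N},z_{i-N+1}$, and $\mathit{Down}$ applies.

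If the sequence of cells is finite, some $z_i$ is accepting. If it is infinite, no $z_i$ is rejecting. In both cases $w$ is accepted. ∎

**Lemma 3.** *If $w$ is accepted, then $\varphi_w$ is satisfiable over every linear order with sufficiently many points.*

*Proof.* Let $M$ be least such that $z_M$ is accepting. Choose $4M+7$ points

$$a_0<a_1<a_2<u_0^-<u_0<u_0^+<o_0<\cdots<u_M^-<u_M<u_M^+<o_M ,$$

and put $J_i=[u_i^-,u_i^+]$. Define the valuation as follows.

- $V(b_t^e)$ is the union of the $J_i$ such that bit $t$ of $d_i$ is $e$.
- $V(\ell_c)$ is the union of the intervals $[u_i^-,u_{i+1}^+]$ with $i<M$ and $i\equiv c\pmod 3$.
- $V(g_h)$ is the union of the intervals $[u_i^-,u_{i+1}^+]$ with $i<M$ and $ph(d_i),ph(d_{i+1})\in\{h,h+1\}$.

Each $u_i$ is a cell storing $d_i$. We evaluate $\varphi_w$ on $[a_0,o_M]$ if $Y=E$, and on $[a_0,a_2]$ otherwise. The interval $[a_2,u_0]$ witnesses $\psi_{start}$.

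By Lemma 1(1), an endpoint that passes a test for a colour or a phase lies in some $J_i$. By the same lemma and positivity, if $\ulcorner\theta\urcorner$ holds on an interval and the endpoints mentioned by $\theta$ lie in sets $J_i$, then the corresponding records $d_i$ satisfy $\theta$.

Suppose that $\mathit{adj}$ holds on $[u,v]$ through colour $c$. Then $u\in J_i$ and $v\in J_j$, with $i<j$, $i\equiv c$, and $j\equiv c+1$. No point $u_r$ of colour $c+2$ lies in $V(\ell_c)$, so $j=i+1$. This proves $\psi_{next}$ and $\psi_{cover}$.

Similarly, no point $u_r$ of phase $h+2$ lies in $V(g_h)$. The premise of $\psi_{down}$ therefore places $u\in J_i$ and $v\in J_j$ in consecutive configurations. Equal addresses then give $j=i+N$, so $\psi_{down}$ holds.

For $\psi_{step}$ with $Y=E$, the premise on $[u,o_M]$ gives $u\in J_i$ with $i<M$ and $i\equiv c$. The prefix $[u,u_{i+1}]$ satisfies $\mathit{goal}_c$.

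For $Y\ne E$, the premise on $[u,v]$ gives $v\in J_i$ with $i<M$ and $i\equiv c$. If $Y=A$, move to $[v,v]$ and then to $[v,u_{i+1}]$. If $Y=O$, some formula $\langle O\rangle b_t^e$ holds on $[u,v]$, so there is $u'$ with $u<u'<v$ and $[u',v]\subseteq V(b_t^e)$. The points $o_r$ separate the sets $J_r$, so $u'\in J_i$. Move to $[u',u_{i+1}^-]$ and then to $[v,u_{i+1}]$. ∎

## 4 Homogeneous compass structures

Following Venema [15], view an interval $[x,y]$ as the point $(x,y)$ of a plane, labelled by the subformulas that it satisfies. The result is the *compass structure* of the model. The *column of $\psi$ at $x$* is

$$[\![\psi]\!]_x=\{y\ge x:[x,y]\models\psi\}.$$

The intervals containing a point $c$ form the rectangle $U_{\le c}\times U_{\ge c}$. In this section we bound the variety of the columns inside such a rectangle. The underlying order is arbitrary.

An *initial segment* of an ordered set is a downward closed subset, and a *final segment* is an upward closed one. Initial segments are linearly ordered by inclusion. Let $\Gamma$ be a finite set of initial segments of an ordered set $R$, with $\emptyset,R\in\Gamma$. The differences between consecutive members of $\Gamma$ partition $R$ into convex sets, which we call the *$\Gamma$-blocks*.

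**Lemma 4.** *Let $\varphi$ be a formula of size $n$ over $B,\bar B,\bar E,D,L$. Fix a model and a point $c$, and let $R=U_{\ge c}$. There is a set $\Gamma$ of at most $(n+2)(2n+1)$ initial segments of $R$, including $\emptyset$ and $R$, such that $[\![\psi]\!]_x\cap R$ is a union of $\Gamma$-blocks for every subformula $\psi$ and every $x\le c$.*

*Proof.* The *base segments* are $\emptyset$, $R$, and the following initial segments of $R$:

- for each letter $p$ of $\varphi$, the set $[\![p]\!]_c$;
- for each subformula $\langle L\rangle\psi$, the set $[\![\langle L\rangle\psi]\!]_c$;
- for each subformula $\langle D\rangle\psi$, the set $R\setminus[\![\langle D\rangle\psi]\!]_c$.

There are at most $n+2$ of them. Let $\Gamma_i$ consist of the initial segments of $R$ that differ from some base segment in at most $i$ points. Then $\Gamma_i\subseteq\Gamma_{i+1}$ and $|\Gamma_i|\le(n+2)(2i+1)$.

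For $W\subseteq R$, put

$$W^{\downarrow}=\{y\in R:y<w\text{ for some }w\in W\},\qquad W^{\uparrow}=\{y\in R:y>w\text{ for some }w\in W\}.$$

Suppose that $W$ is a union of $\Gamma_i$-blocks. The least initial segment containing $W$ belongs to $\Gamma_i$, and $W^\downarrow$ is that segment without $\max W$, if this maximum exists. The greatest initial segment disjoint from $W$ also belongs to $\Gamma_i$, and $R\setminus W^\uparrow$ is that segment together with $\min W$, if this minimum exists. So $W^\downarrow$ and $W^\uparrow$ are unions of $\Gamma_{i+1}$-blocks.

We prove by induction that, for a subformula $\psi$ of modal depth at most $i$, each set $W_\psi(x)=[\![\psi]\!]_x\cap R$ with $x\le c$ is a union of $\Gamma_i$-blocks. Boolean connectives are immediate. The other cases are as follows.

- $W_p(x)$ is $\emptyset$ or $[\![p]\!]_c$, by homogeneity.
- $W_{\langle L\rangle\psi}(x)=[\![\langle L\rangle\psi]\!]_c$.
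- $W_{\langle\bar E\rangle\psi}(x)=\bigcup_{u<x}W_\psi(u)$.
- $W_{\langle\bar B\rangle\psi}(x)=W_\psi(x)^\downarrow$.
- $W_{\langle B\rangle\psi}(x)$ is $R$ if $\psi$ holds on some $[x,v]$ with $v<c$. Otherwise it is $W_\psi(x)^\uparrow$.
- $W_{\langle D\rangle\psi}(x)$ is $R$ if $\psi$ holds on some $[u,v]$ with $x<u\le v<c$. Otherwise every witness $[u,v]$ has $u\le c\le v$ or $c<u$, and the set equals
$$\Big(\bigcup_{x<u\le c}W_\psi(u)\Big)^{\uparrow}\ \cup\ [\![\langle D\rangle\psi]\!]_c .$$

Take $\Gamma=\Gamma_n$. ∎

With a right modality, a column can alternate between true and false arbitrarily often, so Lemma 4 fails. The number of distinct columns is still only exponential.

**Lemma 5.** *Let $\varphi$ be a formula of size $n$ over $B,\bar B,E,\bar E$. For every model, point $c$, and subformula $\psi$, there are at most $2^{n(n+3)/2}$ distinct sets $[\![\psi]\!]_x\cap U_{\ge c}$ with $x\le c$.*

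*Proof.* List the subformulas as $\psi_1,\dots,\psi_n$, each after its own proper subformulas. We treat the two *sides* $U_{\le c}$ and $U_{\ge c}$ as disjoint copies. At stage $i$, each side is partitioned into at most $w_i$ convex blocks, and each of its points has a tag in $\{0,1\}^i$. The *class* of a point consists of its block and its tag. We maintain the following invariant:

> For $x\le c\le y$, the truth values of $\psi_1,\dots,\psi_i$ on $[x,y]$ depend only on the classes of $x$ and $y$.

We start with $w_0=1$. To handle $\psi_{i+1}$, we append a bit to each tag, equal to $0$ unless stated otherwise, and possibly refine the blocks.

- A Boolean combination of earlier formulas needs no change.
- For a letter $p$, the bit of $x$ records whether $[x,c]\subseteq V(p)$, and the bit of $y$ whether $[c,y]\subseteq V(p)$.
- For $\langle B\rangle\psi$, the bit of $x$ records whether $\psi$ holds on some $[x,v]$ with $v<c$. The formula holds on $[x,y]$ iff this bit is $1$ or $y$ belongs to
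$$F_x=\{y\ge c:[x,v]\models\psi\text{ for some }c\le v<y\}.$$
This final segment depends only on the class of $x$ at stage $i$. Hence there are at most $w_i2^i$ different sets $F_x$. We refine the blocks of $U_{\ge c}$ by all of them. Each splits at most one block, because blocks are convex.
- For $\langle\bar B\rangle\psi$, the set $[\![\langle\bar B\rangle\psi]\!]_x\cap U_{\ge c}$ is an initial segment that depends only on the class of $x$ at stage $i$. We refine in the same way.
- The cases $\langle E\rangle\psi$ and $\langle\bar E\rangle\psi$ mirror the previous two.

We can thus take $w_{i+1}=w_i(1+2^i)\le2^{i+1}w_i$, which gives $w_n\le2^{n(n+1)/2}$. At stage $n$, the side $U_{\le c}$ has at most $2^nw_n$ classes. Points of the same class have the same columns inside the rectangle. ∎

## 5 Satisfiability is in PSPACE for one-sided fragments and in EXPSPACE for all fragments

A *first-order modality* is given by a first-order formula $\mu(x,P_1,\dots,P_k)$ over $<$ and unary predicates. For a set $\mathcal M$ of such modalities, $\mathrm{TL}(\mathcal M)$ is the point-based logic built from letters, Boolean connectives, and formulas $\mu(\chi_1,\dots,\chi_k)$. The last formula holds at $x$ if $\mu$ is true of $x$ and the sets of points satisfying $\chi_1,\dots,\chi_k$.

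**Theorem 3** (Rabinovich [13]). *For every fixed finite set $\mathcal M$ of first-order modalities, satisfiability of $\mathrm{TL}(\mathcal M)$ is in PSPACE over the class of all linear orders, over the class of well-orders, and over $\mathbb R$.*

For Until and Since, the last two cases are due to Demri and Rabinovich [9] and to Reynolds [14], respectively. Theorem 3 extends to the other standard classes by routine arguments.

- A fixed first-order sentence can be added as a modality. This gives dense and discrete orders from all orders, and finite orders and $\mathbb N$ from well-orders.
- By the theorems of Löwenheim–Skolem and Cantor, satisfiability over $\mathbb Q$ is satisfiability over dense orders without endpoints.
- For $\mathbb Z$, work over $\mathbb R$ and relativize all modalities, and the point of evaluation, to a fresh letter $z$. Require every real to have a nearest $z$-point strictly on each side. Then the $z$-points have order type $\mathbb Z$.

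The upper bounds of Theorem 1 therefore follow from the next result.

**Theorem 4.** *There are a finite set $\mathcal M$ of first-order modalities and an algorithm that maps each $\mathsf{HS}$ formula $\varphi$ to a $\mathrm{TL}(\mathcal M)$ formula $\varphi^*$ with the following property. For every linear order $\mathbb U$, the formula $\varphi$ is satisfiable over $\mathbb U$ under homogeneity iff $\varphi^*$ is satisfiable over $\mathbb U$. The algorithm runs in time $2^{O(|\varphi|^3)}$, and in polynomial time if $\varphi$ belongs to a one-sided fragment.*

The proof takes four steps. The first two provide tools, and the last two give the translations.

### Step 1: Naming initial segments by letters

A column may change its value at a gap of the order, where no point is available to carry a mark. We therefore represent the place of the change as the end of a run of a letter. For $Q\subseteq U$, put

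$$\mathrm{Run}_x(Q)=\{y\ge x:[x,y]\subseteq Q\}.$$

An *arc* is a pair $(x,I)$, where $I$ is an initial segment of $U$ and $x\in I$. We call $I$ its *target*. The arc *crosses* $c$ if $x\le c$ and $c\in I$.

**Lemma 6.** *Let $\mathcal A$ be a set of arcs such that, for each point $c$, the arcs of $\mathcal A$ crossing $c$ have at most $K$ distinct targets. Then there are sets $Q_1,\dots,Q_{3K}\subseteq U$ such that every $(x,I)\in\mathcal A$ satisfies $I\cap U_{\ge x}=\mathrm{Run}_x(Q_j)$ for some $j$.*

*Proof.* For each target $I$, let $H_I$ be the set of points crossed by some arc of $\mathcal A$ with target $I$. It is a non-empty final segment of $I$, and hence convex. Each point lies in $H_I$ for at most $K$ targets $I$.

We first colour the targets with $K$ colours so that intersecting sets $H_I$ get different colours. By the de Bruijn–Erdős theorem [7], a graph is $K$-colourable if all its finite subgraphs are. So consider finitely many targets. Choose a finite set $F$ of points that meets each of their sets $H_I$ and each non-empty intersection of two of them. Process the targets in increasing order of $\min(H_I\cap F)$. By convexity, an earlier set that meets $H_I$ contains the point $\min(H_I\cap F)$. Hence at most $K-1$ colours are excluded for $I$.

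The sets $H_I$ of one colour are disjoint and convex, so they are linearly ordered. We claim that the elements of any linear order can be given three *shades* so that between any two elements of the same shade lies one of a different shade.

By Zorn's lemma, take a maximal partial shading with this property, and suppose that $z$ is unshaded. Call a shade *blocked on the left* if some $a<z$ has it and so do all shaded elements between $a$ and $z$. At most one shade is blocked on the left and, symmetrically, at most one on the right. Giving $z$ an unblocked shade preserves the property, which contradicts maximality. This proves the claim.

Shade the sets of each colour in this way. For each of the $3K$ pairs of a colour and a shade, let $Q_j$ be the union of the corresponding sets $H_I$. Let $(x,I)\in\mathcal A$, and let $j$ be the pair assigned to $I$. Then $I\cap U_{\ge x}\subseteq H_I\subseteq Q_j$, so $I\cap U_{\ge x}\subseteq\mathrm{Run}_x(Q_j)$.

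Conversely, suppose that $y\in Q_j\setminus I$. Then $y$ lies in another set $H_{I'}$ of the same colour and shade. Between $H_I$ and $H_{I'}$ lies a set of that colour and of another shade. This set is disjoint from $Q_j$, so $y\notin\mathrm{Run}_x(Q_j)$. ∎

### Step 2: Comparing columns in a point-based logic

From now on, $S,P,Q,T$ are propositional formulas, each identified with the set of *points* satisfying it. The *brick* $\mathrm{Br}(S,P,Q,T)$ is the set of intervals $[u,v]$ such that

$$u\in S,\qquad[u,v]\subseteq P,\qquad[u,v]\not\subseteq Q,\qquad v\in T .$$

We use the notations $\langle X\rangle\gamma$ and $[\![\gamma]\!]_x$ for sets $\gamma$ of intervals, just as for formulas.

**Lemma 7.** *Let $\gamma=\mathrm{Br}(S,P,Q,T)$. Each column $[\![\langle X\rangle\gamma]\!]_x$ is convex if $X\in\{B,\bar B,D,L\}$, or if $X=\bar E$ and $T=\top$.*

*Proof.* The column is a final segment of $U_{\ge x}$ for $B$ and $D$, and an initial segment for $\bar B$ and $L$. For $\bar E$, let $x\le y_1<y<y_2$, and let $[u_1,y_1],[u_2,y_2]\in\gamma$ with $u_1,u_2<x$. The interval $[u_1,y]$ is covered by these two intervals, so it is contained in $P$. It contains $[u_1,y_1]$, so it is not contained in $Q$. Hence it belongs to $\gamma$. ∎

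A *basic term* is one of the following expressions. At each point $x$, it denotes an initial segment of $U_{\ge x}$.

- $\mathrm{Test}(S)$ denotes $U_{\ge x}$ if $x\in S$, and $\emptyset$ otherwise.
- $\mathrm{Run}(P)$ denotes $\mathrm{Run}_x(P)$.
- For a brick $\gamma$, $\mathrm{Hull}(X,\gamma)$ denotes $\{y\ge x:y\le v\text{ for some }v\in[\![\langle X\rangle\gamma]\!]_x\}$.
- For a brick $\gamma$, $\mathrm{Low}(X,\gamma)$ denotes $\{y\ge x:y<v\text{ for all }v\in[\![\langle X\rangle\gamma]\!]_x\}$.

A *term* is a Boolean combination of basic terms, with complements taken in $U_{\ge x}$. In the cases of Lemma 7, the column $[\![\langle X\rangle\gamma]\!]_x$ is denoted by the term $\mathrm{Hull}(X,\gamma)\setminus\mathrm{Low}(X,\gamma)$.

Each basic term is defined by one of finitely many first-order formulas in $x$, $y$, and at most four unary predicates. So finitely many first-order modalities suffice to express, at a point $x$, the statements "$I\ne\emptyset$" and "$I\subseteq I'$" for basic terms $I,I'$. Let $\mathcal M$ consist of these modalities, a modality expressing $[\![\gamma]\!]_x\ne\emptyset$ for a brick $\gamma$, the modality $\Box$ ("at every point"), and all their mirror images.

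**Lemma 8.** *From a term $t$ one can compute in polynomial time a $\mathrm{TL}(\mathcal M)$ formula $\mathrm{ne}(t)$ that holds at $x$ iff $t$ denotes a non-empty set at $x$.*

*Proof.* Let $I_1,\dots,I_r$ be the basic terms of $t$, and let $I_0=\mathrm{Run}(\top)$. Let $t_j$ be obtained from $t$ by replacing each $I_l$ with the formula "$I_j\subseteq I_l$" and reading the set operations as Boolean connectives. Put

$$\mathrm{ne}(t)=\bigvee_{j=0}^r\big(\text{“}I_j\ne\emptyset\text{”}\wedge t_j\big).$$

At $x$, the sets $I_0,\dots,I_r$ form a finite chain. For $y\ge x$, let $I_j$ be a least member containing $y$. Then $y\in I_l$ iff $I_j\subseteq I_l$, so $y\in t$ iff $t_j$ holds. Conversely, every non-empty member of a finite chain is a least member containing one of its points. ∎

For terms $t,t'$, the *equation* $t=t'$ is the formula $\Box\neg\mathrm{ne}\big((t\setminus t')\cup(t'\setminus t)\big)$. It holds iff the two terms agree at every point.

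### Step 3: A polynomial translation for one-sided fragments

The claim of Theorem 4 is invariant under mirroring. By (1), we may therefore assume that $\varphi$ uses only $B,\bar B,\bar E,D,L$. Let $n=|\varphi|$ and $K=(n+2)(2n+1)$. Take fresh letters $q_1,\dots,q_{3K}$, and put $\mathcal P=\{\bot,\top,q_1,\dots,q_{3K}\}$. For each subformula $\psi$ and all $P,Q\in\mathcal P$, take a fresh letter $s_{\psi,P,Q}$, and define

$$\psi^\flat=\bigcup_{P,Q\in\mathcal P}\mathrm{Br}(s_{\psi,P,Q},P,Q,\top).$$

The columns of $\psi^\flat$ are denoted by the term

$$t_\psi=\bigcup_{P,Q\in\mathcal P}\Big(\mathrm{Test}(s_{\psi,P,Q})\cap\big(\mathrm{Run}(P)\setminus\mathrm{Run}(Q)\big)\Big).$$

Since $\langle X\rangle$ commutes with unions, Lemma 7 gives a term $t_{X,\psi}$ of polynomial size for the columns of $\langle X\rangle\psi^\flat$. Let $\varphi^*$ be the conjunction of $\mathrm{ne}(t_\varphi)$ and one equation for each subformula:

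$$t_p=\mathrm{Run}(p),\qquad t_{\neg\psi}=\mathrm{Run}(\top)\setminus t_\psi,\qquad t_{\psi\vee\chi}=t_\psi\cup t_\chi,\qquad t_{\langle X\rangle\psi}=t_{X,\psi}.$$

This formula is computable in polynomial time. By induction on subformulas, the equations hold iff each $\psi^\flat$ is exactly the set of intervals satisfying $\psi$. In particular, every model of $\varphi^*$ has an interval satisfying $\varphi$.

Conversely, take a model with an interval satisfying $\varphi$. We interpret the fresh letters so that the equations hold. Fix a subformula $\psi$ and a point $x$. Split $U_{\ge x}$ into the maximal convex *pieces* on which membership in $[\![\psi]\!]_x$ is constant. By Lemma 4 with $c=x$, there are finitely many pieces. For each piece $C$ other than the last, form the arc $(x,I)$, where $I$ is the downward closure of $C$ in $U$. Let $\mathcal A$ be the set of these arcs, for all $\psi$ and $x$.

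Suppose that such an arc crosses $c$, and let $\Gamma$ be given by Lemma 4 for $c$. We claim that $J=I\cap U_{\ge c}$ belongs to $\Gamma$. Otherwise $J_1\subsetneq J\subsetneq J_2$ for consecutive members $J_1,J_2$ of $\Gamma$. The set $J\setminus J_1$ is a non-empty final segment of $I$, so it meets $C$. The set $J_2\setminus J$ is a non-empty initial segment of $U\setminus I$, so it meets the piece after $C$. Then membership in $[\![\psi]\!]_x$ is not constant on the block $J_2\setminus J_1$, a contradiction.

As $c\in I$, the set $J$ determines $I$. The arcs crossing $c$ therefore have at most $K$ targets. Interpret $q_1,\dots,q_{3K}$ by the sets of Lemma 6. Every piece at $x$ now has the form $\mathrm{Run}_x(P)\setminus\mathrm{Run}_x(Q)$ with $P,Q\in\mathcal P$, where $Q=\bot$ for the first piece and $P=\top$ for the last. Make $s_{\psi,P,Q}$ true at $x$ iff

$$\mathrm{Run}_x(P)\setminus\mathrm{Run}_x(Q)\subseteq[\![\psi]\!]_x .$$

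Then $[\![\psi^\flat]\!]_x=[\![\psi]\!]_x$ for all $\psi$ and $x$, so $\varphi^*$ is satisfied over the same order.

### Step 4: An exponential translation for all formulas

Assume now that $\varphi$ uses only $B,\bar B,E,\bar E$. Let $n=|\varphi|$, $K=2^{n(n+3)/2}$, and $m=3K+1$. For each modal subformula $\sigma=\langle X\rangle\psi$ and each $1\le j\le m$, take fresh letters $q_{\sigma,j}$ and $s_{\sigma,j}$. Let $\chi$ be the propositional formula saying that, for each $\sigma$, exactly one of the *selectors* $s_{\sigma,1},\dots,s_{\sigma,m}$ is true. We consider only valuations that satisfy $\chi$ everywhere.

The *anchor* of $[x,y]$ for $\sigma$ is $x$ if $X\in\{B,\bar B\}$, and $y$ if $X\in\{E,\bar E\}$. Let $\rho_\sigma$ be the set of intervals contained in $V(q_{\sigma,j})$, where $s_{\sigma,j}$ is the selector true at the anchor. We define a set $\psi^\flat$ of intervals for each subformula $\psi$:

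- $p^\flat$ is the set of intervals satisfying $p$;
- $\flat$ commutes with the Boolean connectives;
- $\sigma^\flat$ is $\rho_\sigma$ if $X\in\{\bar B,\bar E\}$, and the complement of $\rho_\sigma$ if $X\in\{B,E\}$.

Call a valuation *faithful* if $\sigma^\flat=\langle X\rangle\psi^\flat$ for every modal subformula $\sigma=\langle X\rangle\psi$. By induction, a valuation is faithful iff each $\psi^\flat$ is exactly the set of intervals satisfying $\psi$.

**Lemma 9.** *In every model, the fresh letters can be interpreted so that the valuation satisfies $\chi$ everywhere and is faithful.*

*Proof.* Put $Z_x=[\![\neg\sigma]\!]_x$ if $\sigma=\langle B\rangle\psi$, and $Z_x=[\![\sigma]\!]_x$ if $\sigma=\langle\bar B\rangle\psi$. In both cases $Z_x$ is an initial segment of $U_{\ge x}$. Consider the arcs $(x,U_{<x}\cup Z_x)$ with $Z_x\ne\emptyset$. The target of such an arc crossing $c$ is determined by $Z_x\cap U_{\ge c}$, so Lemma 5 leaves at most $K$ possibilities for it.

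Interpret $q_{\sigma,1},\dots,q_{\sigma,3K}$ by the sets of Lemma 6, and interpret $q_{\sigma,m}$ as $\emptyset$. At each $x$, select an index $j$ with $\mathrm{Run}_x(q_{\sigma,j})=Z_x$. Then $\sigma^\flat$ is the set of intervals satisfying $\sigma$. The modalities $E$ and $\bar E$ are handled by the mirror argument. ∎

It remains to express faithfulness. A subformula $\psi$ is a Boolean combination of at most $n$ *components*, each a letter or a modal subformula. A *case for $\psi$* chooses a selector for each modal component and a truth value for each component, in such a way that the truth values make $\psi$ true. There are at most $(2m)^n$ cases.

An interval *matches* a case if the chosen selectors hold at the respective anchors, and it belongs to the $\flat$-sets of exactly those components that are chosen to be true. Thus $\psi^\flat$ is the set of intervals matching some case for $\psi$.

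Once the selectors are fixed, each chosen truth value says that one particular letter does, or does not, hold throughout the interval. The intervals matching a case therefore form a set

$$\bigcap_{Q\in\mathcal Q}\mathrm{Br}(S,P,Q,T).$$

Here $S$ and $T$ are conjunctions of selectors, and $P$ is the conjunction of the letters required to hold throughout. The set $\mathcal Q$ consists of $\bot$ and the letters required not to hold throughout.

Fix $x$. The sets $\mathrm{Run}_x(Q)$ form a chain, and hence so do the columns at $x$ of these bricks. Their intersection is the least of them. For $X\in\{B,\bar B\}$, the column $[\![\langle X\rangle\gamma]\!]_x$ is a monotone function of $[\![\gamma]\!]_x$ alone, and this function commutes with unions. Consequently,

$$[\![\langle X\rangle\psi^\flat]\!]_x=\bigcup_{\text{cases for }\psi}\ \bigcap_{Q\in\mathcal Q}[\![\langle X\rangle\mathrm{Br}(S,P,Q,T)]\!]_x .$$

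By Lemma 7, the right-hand side is denoted by a term. The columns of $\sigma^\flat$ are denoted by $\bigcup_j(\mathrm{Test}(s_{\sigma,j})\cap\mathrm{Run}(q_{\sigma,j}))$ or by its complement. So a single equation expresses $\sigma^\flat=\langle X\rangle\psi^\flat$. For $X\in\{E,\bar E\}$, we use the mirror construction, which fixes the right endpoint instead of the left one.

By the same chain argument, $[\![\varphi^\flat]\!]_x$ is non-empty iff $x$ satisfies

$$\bigvee_{\text{cases for }\varphi}\ \bigwedge_{Q\in\mathcal Q}\text{“}[\![\mathrm{Br}(S,P,Q,T)]\!]_x\ne\emptyset\text{”}.$$

Let $\varphi^*$ be the conjunction of this formula, $\Box\chi$, and the equations for all modal subformulas. A model of $\varphi^*$ is faithful, and so it has an interval satisfying $\varphi$. Conversely, Lemma 9 turns a model of $\varphi$ into a model of $\varphi^*$ over the same order. The construction takes time polynomial in $(2m)^n=2^{O(n^3)}$. This proves Theorem 4. ∎

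*Proof of Theorem 1.* Compute $\varphi^*$ and run the PSPACE procedure for $\mathrm{TL}(\mathcal M)$ over the given standard class. This takes exponential space in general, and polynomial space for one-sided fragments. Every standard class satisfies the hypothesis of Theorem 2, which gives hardness for two-sided fragments. ∎

## 6 Conclusions

Over each standard class of linear orders, a fragment of $\mathsf{HS}_{hom}$ is EXPSPACE-complete exactly when it has modalities that read both endpoints of an interval. In [3], the jump from $\mathsf{BD}_{hom}$ to $\mathsf{ABD}_{hom}$ is attributed to access to the right endpoint. Theorem 1 shows that this explanation is general. An extension of $\mathsf{BD}_{hom}$ by $\mathsf{HS}$ modalities is EXPSPACE-complete iff it includes *Meets*, *Ends*, or *Overlaps*. The two maximal fragments in PSPACE have nine modalities each:

$$\{\bar A,B,\bar B,D,\bar D,\bar E,L,\bar L,\bar O\}\qquad\text{and}\qquad\{A,\bar B,D,\bar D,E,\bar E,L,\bar L,O\}.$$

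For one-sided fragments we have proved only an upper bound. Over finite orders, it is tight for all those containing $D$, by the lower bound of [2]. We leave open which one-sided fragments are in NP, and whether the answer depends on the class of orders.

## References

[1] L. Bozzelli, A. Molinari, A. Montanari, A. Peron, P. Sala. Which fragments of the interval temporal logic HS are tractable in model checking? *Theoretical Computer Science* 764, 2019.

[2] L. Bozzelli, A. Molinari, A. Montanari, A. Peron, P. Sala. Satisfiability and model checking for the logic of sub-intervals under the homogeneity assumption. *Logical Methods in Computer Science* 18(1), 2022. arXiv:2006.04652.

[3] L. Bozzelli, A. Montanari, A. Peron, P. Sala. Adding the relation Meets to the temporal logic of prefixes and infixes makes it EXPSPACE-complete. *GandALF 2021*. arXiv:2109.08320.

[4] L. Bozzelli, A. Montanari, A. Peron, P. Sala. PSPACE-completeness of the temporal logic of sub-intervals and suffixes. *TIME 2021*.

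[5] L. Bozzelli, A. Montanari, A. Peron, P. Sala. The addition of temporal neighborhood makes the logic of prefixes and sub-intervals EXPSPACE-complete. *Logical Methods in Computer Science* 20(1), 2024. arXiv:2202.07881.

[6] L. Bozzelli, A. Peron. Parametric interval temporal logic over infinite words. *GandALF 2022*. arXiv:2209.10316.

[7] N. G. de Bruijn, P. Erdős. A colour problem for infinite graphs and a problem in the theory of relations. *Indagationes Mathematicae* 13, 1951.

[8] D. Della Monica, A. Montanari, G. Puppis, P. Sala. The logic of prefixes and suffixes is elementary under homogeneity. *LICS 2023*. arXiv:2304.11483.

[9] S. Demri, A. Rabinovich. The complexity of linear-time temporal logic over the class of ordinals. *Logical Methods in Computer Science* 6(4), 2010.

[10] J. Y. Halpern, Y. Shoham. A propositional modal logic of time intervals. *Journal of the ACM* 38(4), 1991.

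[11] A. Krebs, K. Lodaya, P. Pandya, H. Straubing. Two-variable logic with a between relation. *LICS 2016*. arXiv:1603.05625.

[12] A. Molinari, A. Montanari, A. Murano, G. Perelli, A. Peron. Checking interval properties of computations. *Acta Informatica* 53, 2016.

[13] A. Rabinovich. Temporal logics over linear time domains are in PSPACE. *Information and Computation* 210:40–67, 2012.

[14] M. Reynolds. The complexity of temporal logic over the reals. *Annals of Pure and Applied Logic* 161(8), 2010.

[15] Y. Venema. Expressiveness and completeness of an interval tense logic. *Notre Dame Journal of Formal Logic* 31(4), 1990.
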